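# A Short Proof that WIT Learns Witty Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

The WIT algorithm of Yaman, Oates and Burstein learns the control flow and the dataflow of a sequential workflow from example executions. Their main theorem says that WIT is sound and complete for the class of *witty* workflows, but its proof is only sketched. We give a short, self-contained proof by constructing two graph homomorphisms, one from the learned workflow to the target and one in the opposite direction. The second needs at most one example per node and per arc, and does not require the target to be witty. We also show that traversing every arc, the condition named in the original sketch, does not by itself give completeness.

## 1 Introduction

A system that learns a procedure from demonstrations has to go beyond what it was shown. Its user needs two guarantees. The learned procedure should allow nothing that the real one forbids (*soundness*), and finitely many demonstrations should suffice to teach all of it (*completeness*).

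Yaman *et al.* [2009, Theorem 2] state both guarantees for their algorithm WIT (Workflow Inference from Traces), assuming that the target workflow is witty. They outline an induction over merges for soundness, and a sample that traverses all arcs for completeness. Filling in this outline meets two obstacles. First, WIT alternates between inferring contexts and merging nodes, and each activity changes the input of the other. Second, WIT can fail on a sample that traverses all arcs (Example 1).

In this paper we prove the whole theorem without determining which contexts WIT ends up with. For soundness we color every context token once, using the target, and check that WIT never mixes two colors. For completeness we ignore contexts and use the condition under which WIT stops. One cut-and-paste construction, adapted from Angluin [1982], then recovers control arcs and data arcs alike. The argument needs no grammars or canonical automata, and invokes no earlier result.

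## 2 Definitions

We use the model of Yaman *et al.* [2009]. Their control flow and dataflow have corresponding nodes, so we draw both on one node set.

An *action* has typed inputs and outputs, which we call its *ports*. A *workflow* consists of finitely many nodes, each carrying an action, and finitely many arcs of two kinds. A *control arc* has a blank label. A *data arc* $(x,y)$ has a label $o\Rightarrow i$, and is *attached* to the output port $o$ of $x$ and the input port $i$ of $y$. There are two special nodes, *start* and *end*, and we give each a dummy action that no other node carries. Paths, predecessors and successors always refer to control arcs.

An *execution* $E=\langle T,B\rangle$ consists of a finite sequence $T$ of action instances and a set $B$ of dependencies. A dependency $a.o\Rightarrow b.i$ says that the instance $a$ supplies a value to a later instance $b$. As in the original definition, $B$ is not required to mention every port. The *chain* of $E$ is the workflow whose nodes, called *positions*, are start, the entries of $T$, and end. It has a control arc from each position to the next, and a data arc for each dependency.

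A *homomorphism* between workflows is a map of nodes that preserves actions, and hence start and end, and sends every arc to an arc with the same label. In these terms, Definition 1 of Yaman *et al.* reads as follows.

**Definition 1** *An execution is a production of a workflow $W$ iff its chain has a homomorphism to $W$.*

Homomorphisms compose. So **if there is a homomorphism from $W$ to $W'$, every production of $W$ is a production of $W'$.**

## 3 WIT Algorithm

The input of WIT is a finite set $S$ of executions. The initial workflow consists of their chains, glued together at start and at end. (Starting from a prefix tree would only make some of the context merges below in advance.) WIT then alternates two steps, which we describe by the elementary moves they make.

### 3.1 Context Inference

A *context* assigns a token to every node and every data arc. Two nodes $x,y$ with the same action *match on inputs* if, for each input port, some arc attached to that port of $x$ has the same token as some arc attached to that port of $y$. *Matching on outputs* is defined in the same way. A context is *closed* if it satisfies the four axioms of Yaman *et al.*, which we group in pairs:

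- **(A1)** Arcs attached to the same port of the same node have equal tokens.
- **(A2)** For nodes with the same non-dummy action, having equal tokens is equivalent to matching on inputs, and also to matching on outputs.

A *base context* is a closed context with as many distinct tokens as possible.

WIT begins with a different token on every node and data arc, and an empty list of constraints. To *unify* two tokens is to replace one by the other everywhere, including in the constraints. Context inference makes the following moves until none changes anything.

- *Arc unification.* If $x$ and $y$ have the same action and token ($x=y$ is allowed), unify the tokens of two arcs attached to the same port of $x$ and of $y$, respectively.
- *Node unification.* If $x$ and $y$ match on inputs or on outputs, unify their tokens.
- *Constraint removal.* Remove a constraint $\alpha=\beta$ from the list and unify $\alpha$ with $\beta$.

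The first two moves are exactly the ways in which the axioms force two tokens to be equal. Axiom (A2) can also fail because a port has no arc at all, as with the unused flight numbers in Figure 1 of Yaman *et al.* No unification can repair this, so it causes no move.

One may also choose whether nodes with no inputs, or no outputs, count as matching on that side. Our proof holds for every such choice, provided that the algorithm and the base context use the same one.

### 3.2 Step Generalization

To *merge* two nodes is to redirect the arcs of one to the other and delete the former. Arcs that come to have the same ends and label count as one arc; it will not matter which of their tokens are retained. Step generalization makes the first move below as long as possible, and then the second as long as possible.

- *Step merge.* Merge distinct nodes $x,y$ that have the same token.
- *Context merge.* Merge distinct nodes $x,y$ that have the same action and a common predecessor or successor. Record the constraint that their tokens are equal.

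If a constraint was recorded, WIT returns to context inference. Otherwise it outputs the current workflow, written $WIT(S)$. It always halts, since every inner loop uses up tokens, constraints or nodes, and a new round begins only after a merge.

Tokens are unified only between two arcs or between two nodes with the same action, so merges respect actions. Write $[x]$ for the node of $WIT(S)$ into which the position $x$ has been merged. We obtain the only two facts about WIT that completeness will need:

$$x\mapsto[x]\text{ is a homomorphism, and no context merge applies to }WIT(S).\tag{$*$}$$

## 4 Theoretical Results

**Definition 2 (Witty workflow [Yaman *et al.*, 2009])** *A workflow is witty iff*

- **(W1)** *its base context gives distinct nodes distinct tokens, and*
- **(W2)** *distinct nodes with a common predecessor or successor have different actions.*

The following statement contains Theorem 2 of Yaman *et al.* It holds however WIT chooses among the available moves.

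**Theorem 1 (soundness/completeness)** *Let $W$ be a workflow, and let $S$ range over finite sets of productions of $W$.*

- *If $W$ is witty, then for every $S$, every production of $WIT(S)$ is a production of $W$.*
- *Whether or not $W$ is witty, there is a set $S_0$ of productions of $W$, at most one per node and per arc, such that for every $S\supseteq S_0$, every production of $W$ is a production of $WIT(S)$.*

**Proof of soundness.** Let $K$ be the base context of $W$. By Definition 1, the initial workflow has a homomorphism $h$ to $W$. Each token starts on a single node or data arc $x$; give it the permanent *color* $K(h(x))$. We show that every move preserves this invariant:

> The map $h$ is a homomorphism from the current workflow to $W$. The token on any node or data arc $x$ has color $K(h(x))$. The two tokens in any constraint have the same color.

Every move other than constraint removal is triggered by two nodes $x,y$. In each case $h(x)=h(y)$:

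- In an arc unification or a step merge, $x$ and $y$ have the same token. So $K(h(x))=K(h(y))$, and (W1) applies.
- In a node unification, $x$ and $y$ match. Arcs with equal tokens have images with equal $K$-tokens, so $h(x)$ and $h(y)$ match under $K$. By (A2), $K(h(x))=K(h(y))$, and (W1) applies.
- In a context merge, $h(x)$ and $h(y)$ have the same action and a common predecessor or successor, and (W2) applies.

A merge therefore joins nodes with the same image. So $h$ remains a homomorphism, no image changes, and any recorded constraint has tokens of one color.

A unification also involves tokens of one color. For nodes this follows from $h(x)=h(y)$. For arcs it follows from (A1), since their images are attached to the same port of the node $h(x)=h(y)$. For constraints it is part of the invariant. Replacing a token by another of the same color preserves the invariant.

When WIT stops, $h$ is thus a homomorphism from $WIT(S)$ to $W$. ∎

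**Proof of completeness.** We may assume that $W$ has a production. Call a node or arc of $W$ *used* if it lies in the image of a homomorphism from some chain. The used nodes and arcs form a workflow $W^\circ$ with the same productions as $W$. It suffices to find a homomorphism from $W^\circ$ to $WIT(S)$.

For each used node $v$, fix a production $E_v$ with a position $x_v$ that maps to $v$. For each used arc $e=(u,v)$, control or data, take a production whose chain has an arc $(y,z)$ that maps to $e$. Splice together a new execution

$$E_e=(\text{the part of }E_u\text{ before }x_u)\ (\text{the stretch from }y\text{ to }z\text{ inclusive})\ (\text{the part of }E_v\text{ after }x_v).$$

If $e$ is a data arc, give $E_e$ the one dependency represented by $(y,z)$; otherwise give it none. The three pieces follow paths of $W$ from start to $u$, from $u$ to $v$, and from $v$ to end, so $E_e$ is a production of $W$. Let $S_0$ consist of all the $E_v$ and $E_e$, and let $S\supseteq S_0$.

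The *prefix* of a position is the sequence of actions from start up to and including it. Its *suffix* is the sequence from it to end. Positions $x,x'$ with equal prefixes satisfy $[x]=[x']$, by induction on the length. Indeed, either both are start, or their predecessors have been merged. In the second case $[x]$ and $[x']$ have the same action and a common predecessor, so they coincide by $(*)$. Symmetrically, positions with equal suffixes satisfy $[x]=[x']$.

Define $g(v)=[x_v]$. This map preserves actions. For a used arc $e=(u,v)$, the position $y$ of $E_e$ has the prefix of $x_u$, and the position $z$ has the suffix of $x_v$. By $(*)$, $WIT(S)$ therefore contains the arc

$$([y],[z])=(g(u),g(v))$$

with the label of $e$. So $g$ is the required homomorphism. ∎

This finishes the proof of the theorem. The same two maps also recover the graph of a witty target.

**Corollary 1** *Let $W$ be witty with at least one production. For every finite set $S\supseteq S_0$ of productions of $W$, the workflow $WIT(S)$ is isomorphic to $W^\circ$.*

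**Proof.** The map $h$ lands in $W^\circ$, since it does so initially and images never change. Both $W^\circ$ and $WIT(S)$ satisfy (W2), and all their nodes are reachable from start. A homomorphism from such a workflow to itself fixes start, and by (W2) it fixes each successor of a fixed node. It is therefore the identity. This applies to $h\circ g$ and to $g\circ h$. ∎

The next example shows why the sample has to do more than cover the target.

**Example 1** *Let the action $P$ have one output, $Q$ one input and one output, and $R$ one input, all of the same type. Let $W$ have one node per action, the control path $\mathit{start}\to P\to Q\to R\to\mathit{end}$, a control loop at $Q$, and data arcs $(P,Q)$, $(Q,Q)$ and $(Q,R)$. Its base context gives the three data arcs one token and every node a token of its own. Since all actions differ, $W$ is witty.*

*The execution $PQQR$, with each instance supplying the next, traverses every control arc and every data arc of $W$. In its chain, no port has two arcs. The two $Q$ positions match on neither side, and share no predecessor or successor. Given this execution alone, WIT makes no move, and its output cannot produce $PQR$.*

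*Now add $PQR$ to the sample. Its $Q$ has the prefix of the first $Q$ of $PQQR$ and the suffix of the second. All three are merged, and $W$ is recovered.*

## 5 Related Work

The algorithm, the witty class and the soundness and completeness statement are due to Yaman *et al.* [2009], as is the plan of proving soundness by induction over merges. Their outline is the only earlier argument for the theorem that we know of. The coloring supplies an invariant for that induction, and the spliced sample takes the place of arc coverage.

The closest complete argument is that of Angluin [1982] for zero-reversible languages. Her characteristic sample joins a fixed prefix to a fixed suffix, through each state and across each transition. Our $S_0$ is this construction, with a transition widened to a stretch of an execution so that it can carry a data arc. Her analysis works with canonical acceptors and quotients of prefix trees, and shows that her learner returns the smallest zero-reversible language containing the sample. It covers neither data dependencies nor step merges, so translating a witty control flow into a reversible grammar does not by itself prove the theorem. The two homomorphisms make both the translation and the minimality statement unnecessary. Kobayashi and Yokomori [1997] approximate arbitrary regular languages by reversible ones, which is a precedent for dropping the witty hypothesis from completeness.

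Context merges are a node-labeled form of the foldings of Stallings [1983]; see also Kapovich and Myasnikov [2002]. Carrying a map to a folded graph through a sequence of folds is a standard device there, and our invariant extends it to tokens. Dupont *et al.* [1994] study state merging as a search among quotients of the sample, and the role of samples that cover every transition. Recent work on discovering control flow together with data, such as that of Ferreira *et al.* [2026], concerns a different model, in which guards are attached to process trees.

## 6 Conclusions

We have proved that WIT is sound and complete for witty workflows. Soundness holds because every move respects a homomorphism to the target. Completeness holds because positions with a common prefix or suffix must be merged before WIT can stop. The latter argument uses only $(*)$, so it applies to any learner that merges nodes with equal actions and stops only when no context merge remains. A new merging rule can thus be added to WIT with both guarantees intact, once it is checked against the coloring invariant.
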